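# Sharp Error Bounds for Non-Myopic Quantisation Using Maximum Mean Discrepancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy minimisation of maximum mean discrepancy (MMD) over a finite candidate set, with $s$ points chosen in each of $m$ iterations, is known to come within $C^2(1+\log m)/m$ of the squared MMD of the best weighting of the candidates. We improve this to $Q_s(1+\log m)/(ms^2)$. Here $Q_s$ is an explicit spectral quantity that never exceeds $sC^2$ and is bounded in $s$ for smooth kernels on bounded domains. The new bound is sharp: its logarithm is necessary for every $s$, its leading constant is asymptotically exact, and it is attained up to an absolute factor for every rate of spectral decay. We also show that the mini-batch variant is consistent with a fixed mini-batch size, including on Markov chain output.

## 1 Introduction

To quantise a probability distribution $\mu$ is to replace it by the uniform distribution on a few representative points. In applications such as the thinning of Markov chain output, these points must be taken from given candidates $x_1,\dots,x_n$. When quality is measured by MMD with a kernel $k$, the natural benchmark is $\Phi_*$, the smallest MMD of any probability distribution supported on the candidates.

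Sequential selection goes back to kernel herding (Chen et al., 2010; Bach et al., 2012). Riabiz et al. (2022) compared greedy selection with $\Phi_*$ for Stein kernels. Teymur et al. (2021) introduced a *non-myopic* algorithm, which jointly optimises $s$ points in each iteration. Their Theorem 1 states that its output $\nu_m$ after $m$ iterations satisfies

$$
\mathrm{MMD}_{\mu,k}(\nu_m)^2\le \Phi_*^2+(C_{\mu,k}+C_{n,k})^2\,\frac{1+\log m}{m},\tag{1}
$$

where $C_{\mu,k}^2=\iint k\,\mathrm d\mu\,\mathrm d\mu$ and $C_{n,k}^2=\max_i k(x_i,x_i)$. They point out that (1) does not involve $s$, although their experiments favour $s>1$. For a fixed total of $ms$ points, (1) deteriorates as $s$ grows.

Later work has treated $s=1$ or other algorithms. For $s=1$, Pronzato (2023) removed the logarithm by allowing unequal output weights, or by assuming that the optimal signed weights are non-negative. His general equal-weight bound retains it. Karvonen and Santin (2026) obtained smoothness-dependent rates for greedy rules with optimal signed weights. With equal weights, rates faster than Monte Carlo are available from discrepancy-based constructions (Karnin and Liberty, 2019; Dwivedi and Mackey, 2021), which Li et al. (2024) extended to the benchmark $\Phi_*$. To our knowledge, neither the correct dependence of (1) on $s$ nor the need for its logarithm has been determined.

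We settle both questions.

- We prove a bound for the unmodified algorithm that improves (1) by a factor of at least $s$ for every kernel, and by a factor of order $s^2$ for smooth kernels on bounded domains.
- We prove matching lower bounds. In particular, the worst-case excess squared MMD is $(1+o(1))\,C_{n,k}^2\log m/(ms)$ as $m\to\infty$, uniformly in $s$.
- We obtain stronger bounds for random candidates. These cover mini-batches of Markov chain output, a case left open by Teymur et al. (2021).

Section 2 fixes notation and Section 3 describes the algorithms. The results are stated in Section 4 and their limits are discussed in Section 5. Proofs are collected in the supplement.

## 2 Background

### 2.1 Maximum Mean Discrepancy

Let $k$ be a symmetric positive semidefinite kernel on a measurable space $\mathcal X$, with reproducing kernel Hilbert space $\mathcal H$. Write

$$
h_\mu=\int k(\cdot,x)\,\mathrm d\mu(x),\qquad v(x)=k(\cdot,x)-h_\mu,\qquad v_i=v(x_i).
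$$

For a probability vector $w\in\mathbb R^n$, put $h_w=\sum_i w_iv_i$. Then

$$
\Phi(w):=\mathrm{MMD}_{\mu,k}\Big(\sum_i w_i\delta(x_i)\Big)=\|h_w\|,\qquad \Phi_*=\min_w\Phi(w).
$$

### 2.2 Kernel Stein Discrepancy

Suppose $\mu$ has a positive differentiable density on $\mathbb R^d$, with log-gradient $u_\mu$. The Stein kernel with base kernel $k$ is (Oates et al., 2017)

$$
k_\mu(x,y)=\nabla_x\!\cdot\!\nabla_yk+\nabla_xk\cdot u_\mu(y)+\nabla_yk\cdot u_\mu(x)+k\,u_\mu(x)\cdot u_\mu(y).
$$

Kernel Stein discrepancy is the MMD for $k_\mu$, so our general results apply to it.

## 3 Methods

### 3.1 Non-Myopic Minimisation

Algorithm 2 of Teymur et al. (2021) can be written as follows. Starting from $f_0=0$, iteration $t$ computes

$$
c^t\in\underset{c\in\mathbb N_0^n,\ \mathbf 1^\top c=s}{\operatorname{argmin}}\Big\|f_{t-1}+\sum_i c_iv_i\Big\|^2,\qquad f_t=f_{t-1}+\sum_i c_i^tv_i.\tag{2}
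$$

The output is $\nu_m=(ms)^{-1}\sum_{t\le m}\sum_i c_i^t\delta(x_i)$, so that $\mathrm{MMD}_{\mu,k}(\nu_m)=\|f_m\|/(ms)$.

### 3.2 Mini-Batching

Their Algorithm 3 restricts each iteration to a mini-batch of $b$ candidates. We take the $t$th mini-batch to be the block $x_{(t-1)b+1},\dots,x_{tb}$ of a sequence $(x_i)$.

### 3.3 The Cost of Rounding

Our analysis compares (2) with the fractional choice $c=sw$, so we need to measure the cost of making that choice integral. Let $K_I$ be the kernel matrix of the candidates indexed by $I$. For $J\subset\{1,\dots,n\}$ and $2\le r\le|J|$, define

$$
\theta_r(J)=\max_{I\subset J,\ |I|=r}\ \min\{z^\top K_Iz:\ \|z\|=1,\ \mathbf 1^\top z=0\}.
$$

Set $\theta_r(J)=0$ for $r>|J|$, and $\theta_1(J)=\theta_2(J)$. These numbers are non-increasing in $r$ and non-decreasing in $J$. We write $\bar\theta_r$ when $J=\{1,\dots,n\}$. The *rounding cost* is

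$$
Q_s(w)=\min\Big\{s\sum_i w_i\|v_i-h_w\|^2,\ \ \frac14\sum_{r=1}^{4s}\theta_r(\operatorname{supp}w)\Big\}.\tag{3}
$$

A variance is at most the second moment about any point, so

$$
Q_s(w)\le sC_{n,k}^2\qquad\text{and}\qquad Q_s(w)\le s\sum_iw_i\|v_i\|^2.\tag{4}
$$

## 4 Theoretical Assessment

**Standing Assumption 1.** The kernel is measurable, $\mathcal H$ is separable, and $\int\sqrt{k(x,x)}\,\mathrm d\mu(x)<\infty$.

For fixed candidates this serves only to ensure that $h_\mu$ exists. Our main result is the following.

**Theorem 1.** *Let the candidates be arbitrary and let $\nu_m$ be produced by (2), with ties broken in any way. For all $m,s\ge1$ and every probability vector $w$,*

$$
\mathrm{MMD}_{\mu,k}(\nu_m)^2\le\Phi(w)^2+Q_s(w)\,\frac{1+\log m}{ms^2},\tag{5}
$$

$$
\mathrm{MMD}_{\mu,k}(\nu_m)\le\Phi(w)+\sqrt{\frac{Q_s(w)}{ms^2}}.\tag{6}
$$

*In particular,*

$$
\mathrm{MMD}_{\mu,k}(\nu_m)^2\le\Phi_*^2+C_{n,k}^2\,\frac{1+\log m}{ms}.\tag{7}
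$$

See Appendix A.1 for the proof. The gain over (7) comes from the decay of $\theta_r$, which we can quantify without any assumption on how the candidates are distributed.

**Proposition 1.** *Let the candidates lie in a fixed cube in $\mathbb R^d$. Let $k(x,y)=\int e^{\mathrm i\omega\cdot(x-y)}\mathrm d\Lambda(\omega)$, where $\Lambda$ is a finite measure such that, for some $A,\alpha>0$,*

$$
\Lambda(\{\|\omega\|>u\})\le Au^{-2\alpha}\quad\text{for all }u>0.
$$

*Then $\bar\theta_r=O(r^{-2\alpha/d})$, uniformly over candidate sets. The same holds for $k_\mu$ if $(1+\|\omega\|^2)\mathrm d\Lambda$ satisfies these conditions and $u_\mu$ is bounded on the cube.*

This is proved in Appendix A.2. It gives the following bounds on $(\mathrm{MMD}_{\mu,k}(\nu_m)^2-\Phi_*^2)/(1+\log m)$, each of which replaces the $O(m^{-1})$ of (1).

| Kernel | Bound |
|---|---|
| Any bounded kernel | $O(m^{-1}s^{-1})$ |
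| Matérn of order $\alpha<d/2$ | $O(m^{-1}s^{-1-2\alpha/d})$ |
| Matérn of order $\alpha=d/2$ | $O(m^{-1}s^{-2}\log(2s))$ |
| Matérn of order $\alpha>d/2$, squared-exponential, inverse multiquadric | $O(m^{-1}s^{-2})$ |
| Stein kernel with squared-exponential or inverse multiquadric base | $O(m^{-1}s^{-2})$ |

**Remark 1.** Exact solution of the integer programme (2) is unnecessary. Given $w$ and non-increasing upper bounds on the $\theta_r$, the proof constructs a feasible $c$ using at most $n$ eigenvector computations. Any selection at least as good as this one satisfies (5) and (6), with $Q_s$ replaced by the spectral sum in (3) formed from those upper bounds.

We next show that (7) has the correct logarithm and the correct leading constant.

**Theorem 2.** *For all $m\ge3$ and $s\ge1$ there are a kernel, a target with $C_{\mu,k}=0$, and a finite candidate set with $C_{n,k}>0$, for which the output of (2) is unique and*

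$$
\mathrm{MMD}_{\mu,k}(\nu_m)^2\ge\Phi_*^2+C_{n,k}^2\,\frac{\log m-2\log\log m-7}{ms}.
$$

The construction is in Appendix A.3. Taking $s=1$ shows that the logarithm in the general equal-weight bound of Pronzato (2023) cannot be removed. The spectral part of Theorem 1 is also sharp, whatever the rate of decay.

**Theorem 3.** *Let $m,s\ge1$ and $\lambda_1\ge\dots\ge\lambda_s>0$. Put $S=\sum_{i\le s}\lambda_i$, and $\lambda_i=0$ for $i>s$. There are two problems, each with optimal weights $w^*$ satisfying*

$$
6\lambda_{\lceil r/2\rceil}\le\theta_r(\operatorname{supp}w^*)\le6\lambda_{\lfloor r/2\rfloor}\quad(r\ge2),\qquad Q_s(w^*)\le5S,
$$

*such that the following hold for every way of breaking ties.*

*(i) In the first problem, $\bar\theta_r\le12\lambda_{\lceil r/D_m\rceil}$ for an integer $D_m=O(\log\log(m+2))$, and*

$$
\mathrm{MMD}_{\mu,k}(\nu_m)^2\ge\Phi_*^2+\frac{S}{100}\,\frac{1+\log m}{ms^2}.
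$$

*(ii) In the second, $\bar\theta_r\le12\lambda_{\lceil r/12\rceil}$, $\Phi_*=0$, and $\mathrm{MMD}_{\mu,k}(\nu_m)^2=S/(2ms^2)$.*

Appendix A.4 contains the proof. Thus (5) and (6) are both attained up to absolute constants.

**Remark 2.** Suppose the whole candidate set is required to satisfy $\bar\theta_r\le r^{-\beta}$ for some $\beta>0$. Taking $\lambda_i=(iD_m)^{-\beta}/12$ shows that the upper bound of order

$$
\frac{1+\log m}{ms^2}\sum_{r\le s}r^{-\beta}
$$

is attained up to a factor $O(D_m^\beta)$. Hence, for a fixed total of $ms$ points and up to logarithms, non-myopic selection reduces the worst-case excess over this class by exactly the factor $s^{\min(\beta,1)}$.

The exponent $2$ of $s$ cannot be increased even for one fixed analytic kernel, as shown in Appendix A.5.

**Proposition 2.** *Let $k(x,y)=\exp(-(x-y)^2/(2\ell^2))$ on $\mathbb R$, with $\ell$ fixed and sufficiently large, and let the candidates be $-1,0,1$. There is $c_\ell>0$ such that, for every odd $s$, some target has $\mathrm{MMD}_{\mu,k}(\nu_m)^2\ge\Phi_*^2+c_\ell/(ms^2)$ for all $m$.*

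We finish with random candidates, for which ties are broken by a fixed ordering.

**Standing Assumption 2.** The sequence $(x_i)$ is a Markov chain with transition kernel $P$, and $\sigma^2:=\sup_i\mathbb E\|v(x_i)\|^2<\infty$. There are $V(x)\ge\sqrt{k(x,x)}$, $R\ge0$ and $\rho\in(0,1)$ such that

$$
\Big|P^jg(x)-\int g\,\mathrm d\mu\Big|\le RV(x)\rho^j\qquad\text{whenever }|g|\le V\text{ and }j\ge1.
$$

Put $\Gamma=R\rho/(1-\rho)$ and $B_b=\sup_i\mathbb E\big[V(x_i)\max_{|j-i|<b}\|v(x_j)\|\big]$. Independent sampling from $\mu$ has $\Gamma=0$, and in that case $\Gamma B_b$ is read as $0$.

**Theorem 4.** *Let $\bar Q$ bound the expectation of $Q_s$ at the uniform weights on the candidate set, or on each mini-batch. One may always take $\bar Q=s\sigma^2$. With candidates $x_1,\dots,x_n$,*

$$
\big(\mathbb E\,\mathrm{MMD}_{\mu,k}(\nu_m)^2\big)^{1/2}\le\sqrt{\frac{\sigma^2+2\Gamma B_1}{n}}+\sqrt{\frac{\bar Q}{ms^2}}.\tag{8}
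$$

*With mini-batches of size $b$,*

$$
\mathbb E\,\mathrm{MMD}_{\mu,k}(\nu_m)^2\le\frac{\sigma^2+4\Gamma B_b}{mb}+\frac{\bar Q}{ms^2}.\tag{9}
$$

The proof, in Appendix A.6, needs neither exponential moments nor reversibility. The mini-batch bound of Teymur et al. (2021, Theorem 3) assumes independence and contains a term of order $1/b$. In (9) this becomes $1/(mb)$, so any fixed $b$ with $\Gamma B_b<\infty$ gives consistency. For $s=1$ and independent draws, consistency with fixed $b$ appears in Chen et al. (2019).

## 5 Discussion

The value of non-myopic selection depends on the spectrum of the kernel. Without spectral decay, and for a fixed number of output points, it improves the worst case only through the logarithm. With polynomial decay, it improves the worst case by a power of $s$. These statements do not imply that a larger $s$ is better on every problem.

Two finer questions remain: (i) whether the power of $\log\log m$ separating the bounds in Remark 2 can be eliminated; (ii) whether the logarithm is needed for a fixed standard kernel in fixed dimension, since the problems in Theorems 2 and 3 depend on $m$ and $s$.

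# Supplementary Material

## A Proof of Theoretical Results

### A.1 Proof of Theorem 1

We begin with a single iteration.

**Lemma 1.** *For every $f\in\mathcal H$ and probability vector $w$, there is $c\in\mathbb N_0^n$ with $\mathbf 1^\top c=s$ and*

$$
\Big\|f+\sum_ic_iv_i\Big\|^2\le\|f+sh_w\|^2+Q_s(w).
$$

The first term in (3) comes from Maurey's sampling argument (Pisier, 1981). For the second we use iterated rounding in the manner of Beck and Fiala (1981), with an endpoint choice as in pipage rounding (Ageev and Sviridenko, 2004). The closest precedent is Larsen (2019), who controls $\pm1$ colourings by moving in directions of small eigenvalue.

**Random rounding:** If $c$ is multinomial with parameters $(s,w)$, the left side has expectation $\|f+sh_w\|^2+s\sum_iw_i\|v_i-h_w\|^2$. Some realisation is no larger.

**Spectral rounding:** Write $\theta_r=\theta_r(\operatorname{supp}w)$ and let $\{\cdot\}$ denote the fractional part. For real $c\ge0$ define

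$$
q(c)=\sum_i\{c_i\}(1-\{c_i\}),\qquad \psi(q)=\int_0^q\theta_{\lceil4u\rceil}\,\mathrm du,\qquad E(c)=\Big\|f+\sum_ic_iv_i\Big\|^2+\psi(q(c)).
$$

Start from $c=sw$. Since $q(sw)\le s$,

$$
E(sw)\le\|f+sh_w\|^2+\frac14\sum_{r=1}^{4s}\theta_r.
$$

It therefore suffices to make $c$ integral without increasing $E$.

Suppose the set $I\subset\operatorname{supp}w$ of non-integer coordinates has size $r>0$. Then $r\ge2$, because $\mathbf 1^\top c=s$. Also $0<q(c)\le r/4$, so $\vartheta:=\theta_{\lceil4q(c)\rceil}\ge\theta_r$. Choose a unit vector $z$ supported on $I$ with $\mathbf 1^\top z=0$ and

$$
\Big\|\sum_iz_iv_i\Big\|^2=z^\top K_Iz\le\theta_r.
$$

Consider the compact interval of $\tau$ on which $\lfloor c_i\rfloor\le c_i+\tau z_i\le\lceil c_i\rceil$ for all $i$. The integrand of $\psi$ is non-increasing, so

$$
E(c+\tau z)\le\Big\|f+\sum_i(c_i+\tau z_i)v_i\Big\|^2+\psi(q(c))+\vartheta\big(q(c+\tau z)-q(c)\big),
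$$

with equality at $\tau=0$. On this interval $q(c+\tau z)$ is a quadratic in $\tau$ with leading coefficient $-1$. The right side is thus a quadratic with leading coefficient at most $\theta_r-\vartheta\le0$, and so is at most $E(c)$ at one of the two endpoints.

Moving to that endpoint preserves non-negativity, the total $s$, and all integer coordinates. It also makes a further coordinate integral. After at most $n$ moves $c$ is integral, which proves the lemma.

**Bound on the iterates:** Put $a_t=\|f_t\|^2$, $\varphi=s\Phi(w)$ and $Q=Q_s(w)$. By (2) and Lemma 1,

$$
a_t\le(\sqrt{a_{t-1}}+\varphi)^2+Q.
$$

This recursion has the form treated by Riabiz et al. (2022). For $T\ge0$, the Cauchy–Schwarz inequality gives

$$
\frac{a_t}{t+T}\le\frac{a_{t-1}}{t-1+T}+\varphi^2+\frac{Q}{t+T},
$$

where the first term on the right is read as $0$ when $t=1$. Summing over $t$ yields

$$
a_m\le(m+T)\Big(m\varphi^2+Q\sum_{t=1}^m\frac1{t+T}\Big).
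$$

**Overall bound:** Taking $T=0$ and dividing by $(ms)^2$ gives (5). Bounding the sum by $m/T$ and taking the infimum over $T>0$ gives $a_m\le(m\varphi+\sqrt{mQ})^2$, which is (6). Finally, (7) follows from (4) and (5) with optimal $w$. $\square$

### A.2 Proof of Proposition 1

Fix an integer $p>\alpha$. Let $M$ be $d+1$ times the dimension of the space of polynomials of degree less than $p$. The cases $r\le M$ are covered by $\bar\theta_r\le2C_{n,k}^2$.

For $r>M$, divide the cube into $N^d$ equal subcubes, where $N=\lfloor((r-1)/M)^{1/d}\rfloor$. Among any $r$ candidates, some $M+1$ lie in one subcube, whose diameter is $\varepsilon=O(r^{-1/d})$.

By counting dimensions, there is a unit vector $z$ on these points with $\sum_jz_j\pi(x_j)=0$ for all polynomials $\pi$ of degree less than $p$. In the Stein case we can also require $\sum_jz_j\pi(x_j)u_\mu(x_j)=0$. In particular $\mathbf 1^\top z=0$. Taylor expansion about a point of the subcube gives

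$$
\Big|\sum_jz_je^{\mathrm i\omega\cdot x_j}\Big|^2\le(M+1)\min\{1,(\varepsilon\|\omega\|)^{2p}\}.
$$

The integral of the left side against $\Lambda$ is $z^\top Kz$. For the right side,

$$
\int\min\{1,(\varepsilon\|\omega\|)^{2p}\}\,\mathrm d\Lambda=\int_0^1\Lambda\big(\{\|\omega\|>y^{1/(2p)}/\varepsilon\}\big)\,\mathrm dy\le\frac{Ap}{p-\alpha}\,\varepsilon^{2\alpha}.
$$

This proves the first claim. For the Stein kernel,

$$
z^\top Kz=\int\Big\|\sum_jz_j\big(\mathrm i\omega+u_\mu(x_j)\big)e^{\mathrm i\omega\cdot x_j}\Big\|^2\mathrm d\Lambda(\omega).
$$

The same expansion bounds this integrand, with the additional factor $(\|\omega\|+\sup\|u_\mu\|)^2$, where the supremum is over the cube. Applying the tail calculation to $(1+\|\omega\|^2)\mathrm d\Lambda$ finishes the proof. $\square$

### A.3 Proof of Theorem 2

Here and in Appendix A.4 the candidates are finitely many Euclidean vectors, $k$ is the inner product, and $\mu=\delta(0)$. Then $C_{\mu,k}=0$ and $v(x)$ can be identified with $x$.

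**Construction for $s=1$:** Put

$$
W=\lceil\log m\rceil,\quad T=W^2,\quad \varphi=W^{-1/2},\quad \gamma=\Big(1+\frac1{2W}\Big)^{-1},\quad \beta_j=\varphi+\frac{\gamma}{2\varphi(j+T)}.
$$

The $\beta_j$ are decreasing, and $\varphi<\beta_j\le\varphi/\gamma$.

Join positive integers $j,l$ by an edge when $0<|j-l|\le W$. Let $u_j$ have one coordinate for each edge. That coordinate is $(2W)^{-1/2}$ if $j$ is the lower endpoint, $-(2W)^{-1/2}$ if $j$ is the upper endpoint, and $0$ otherwise. Then

$$
\|u_j\|^2=\frac{W+\min(j-1,W)}{2W}.
$$

For $j\ne l$, the product $u_j\cdot u_l$ is $-1/(2W)$ if $j,l$ are joined and $0$ otherwise. Set $y_j=(\beta_j,u_j)$ and $G_{jl}=y_j\cdot y_l$. It follows that

$$
G_{jl}>0,\qquad G_{jj}\le1+3/W.\tag{10}
$$

**The myopic trajectory:** Let $F_t=y_1+\dots+y_t$. We claim that $j=t$ uniquely minimises $\|F_{t-1}+y_j\|^2$. Up to a term independent of $j$, the edge coordinates contribute

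$$
M(j)=\|u_j\|^2+2\sum_{l<t}u_l\cdot u_j.
$$

Counting neighbours gives, for $\tau\ge0$,

$$
2W\,M(t+\tau)=W+\min(t+\tau-1,W)-2\min\big(t-1,(W-\tau)_+\big).
$$

First let $j<t$. The sum in $M(j)$ is non-negative, since the sum over all $l$ vanishes and the omitted terms are non-positive. Hence $M(j)\ge1/2>M(t)$. Since also $\beta_j>\beta_t$, the index $j$ is strictly worse than $t$.

Now let $j=t+\tau$ with $\tau\ge1$. If $t>W$, then $2W(M(t+\tau)-M(t))=2\min(\tau,W)$. If $t\le W$ and $e=W-t+1$, the same quantity equals

$$
\min(\tau,e)+2\big(\min(\tau,W)-e\big)_+\ge\min(\tau,W).
$$

In both cases,

$$
M(t+\tau)-M(t)\ge\frac{t}{t+W}\min\Big(\frac\tau W,1\Big).\tag{11}
$$

The first coordinate of $F_t$ is $b_t=\sum_{l\le t}\beta_l\le t\varphi/\gamma$. Choosing $t+\tau$ instead of $t$ reduces its square by at most

$$
2b_t(\beta_t-\beta_{t+\tau})\le\frac{t}{t+T}\cdot\frac{\tau}{t+\tau+T}.
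$$

This is strictly less than the right side of (11), which proves the claim.

**The myopic excess:** We have $\|\sum_{j\le n}u_j\|^2\le W$, since only edges leaving $\{1,\dots,n\}$ contribute. Thus $\|F_n/n\|^2\to\varphi^2$. Fix $n\ge m$ with $\|F_n/n\|^2\le\varphi^2+1/m$. Since $\|F_m\|^2\ge b_m^2\ge m^2\varphi^2+m\gamma\sum_{t\le m}(t+T)^{-1}$,

$$
\Big\|\frac{F_m}m\Big\|^2-\Big\|\frac{F_n}n\Big\|^2\ge\frac1m\Big(\gamma\sum_{t=1}^m\frac1{t+T}-1\Big).\tag{12}
$$

**Extension to general $s$:** Take orthonormal vectors $e_{ji}$, for $j\le n$ and $i\le s$, orthogonal to all the $y_j$. With $\bar e_j=s^{-1}\sum_ie_{ji}$, define the candidates

$$
x_{ji}=y_j/\sqrt s+\sqrt{G_{jj}}\,(e_{ji}-\bar e_j).
$$

The $s$ vectors in block $j$ are orthogonal, have squared norm $G_{jj}$, and sum to $\sqrt s\,y_j$. Vectors in different blocks $j,l$ have inner product $G_{jl}/s>0$.

For counts $c_{ji}$ with total $s$, put $p_j=s^{-1}\sum_ic_{ji}$. Dropping the inner products between blocks and using $c_{ji}^2\ge c_{ji}$ gives

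$$
\Big\|\sqrt sF_{t-1}+\sum_{j,i}c_{ji}x_{ji}\Big\|^2\ge s\sum_jp_j\|F_{t-1}+y_j\|^2\ge s\|F_t\|^2.
$$

Equality holds throughout exactly when every member of block $t$ is chosen once. By induction, $f_m=\sqrt sF_m$. Uniform weights show that $\Phi_*^2\le\|F_n/n\|^2/s$. The excess squared MMD is therefore at least $1/s$ times the right side of (12).

**Overall bound:** Let $X=\log m-2\log\log m-\log5$, and note that $X\le W$. The sum in (12) is at least $\log(m/(T+1))\ge X$, so the excess is at least $(X-3/2)/(ms)$.

If $X\le3/2$, the theorem holds because the excess is non-negative. Otherwise (10) gives

$$
\frac{X-3/2}{C_{n,k}^2}\ge\frac{X-3/2}{1+3/W}\ge X-\frac92,
$$

and the result follows from $\log5+9/2<7$. $\square$

### A.4 Proof of Theorem 3

For part (i) we confine the algorithm to a succession of two-step cycles. At iteration $t$, the current cycle adds a bias of order $1/t$ in the direction of the optimal residual.

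**States and moves:** Let $L=\lceil\log_2m\rceil+1$. Choose *states* $p_j,q_j,g_j\in\mathbb R^D$, for $j\le L$, with

$$
\|p_j\|^2=\|q_j\|^2=1,\qquad\|g_j\|^2=3/2,
$$

and with inner products between distinct states at most $1/10$ in absolute value. Rescaled random sign vectors achieve this with $D=O(\log(2L))$, by Hoeffding's inequality and a union bound. Introduce the following directed edges, each with a *height*.

| Type | Edges | Height |
|---|---|---|
| Start | $0\to p_1$ | $0$ |
| Cycle | $p_j\to q_j$ and $q_j\to p_j$ | $\eta_j=2^{-j-5}$ |
| Exit | $p_j\to g_j$ and $q_j\to g_j$ | $0$ |
| Entry | $g_j\to p_{j+1}$, for $j<L$ | $0$ |

An edge $x\to y$ of height $\eta$ defines a *move* $(\eta,y-x,0)\in\mathbb R\times\mathbb R^D\times\mathbb R$. There are two further moves $(0,0,\pm\sqrt3)$, called *anchors*. Every move has squared norm at most $3$.

**Candidates:** Let $\iota_1,\dots,\iota_s$ embed $\mathbb R^{D+3}$ isometrically into mutually orthogonal subspaces, called *slots*. For each slot $i$ and move $u$, take the candidate

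$$
x_{i,u}=\sqrt{\lambda_i}\,\iota_i(u,\sqrt3)+\frac1s\sum_{l=1}^s\sqrt{\lambda_l}\,\iota_l(1,0,0,-\sqrt3).\tag{13}
$$

Let $w^*$ be uniform on the $2s$ anchor candidates. Its mean is $h=s^{-1}\sum_l\sqrt{\lambda_l}\,\iota_l(1,0,0,0)$. If $u$ has first coordinate $\eta$, then $h\cdot(x_{i,u}-h)=\lambda_i\eta/s\ge0$. Hence $w^*$ is optimal and $\Phi_*^2=S/s^2$.

**Spectral bounds:** The common second term in (13) cancels in zero-sum combinations, so we discard it when computing $\theta_r$. The anchor candidates are then orthogonal, with two of squared norm $6\lambda_i$ in each slot.

Let $2\le r\le2s$. The $r$ longest anchors give $\theta_r\ge6\lambda_{\lceil r/2\rceil}$. Placing coefficients $\pm1/\sqrt2$ on the two shortest of any $r$ anchors gives $\theta_r\le6\lambda_{\lfloor r/2\rfloor}$. For $r>2s$ we have $\theta_r=0$. Consequently

$$
Q_s(w^*)\le(6\lambda_1+12S)/4\le5S.
$$

Now take any $r\ge2$ candidates, and put $D'=D+3$ and $i=\lfloor(r-2)/(2D')\rfloor$. The zero-sum coefficient vectors whose combinations vanish in the first $i$ slots form a space of dimension at least $r-1-iD'\ge r/2$. On this space the Gram form agrees with that of the projections onto the remaining slots, which has trace at most $6r\lambda_{i+1}$. Therefore

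$$
\bar\theta_r\le12\lambda_{i+1}\le12\lambda_{\lceil r/(4D')\rceil},
$$

and we set $D_m=4D'$.

**The trajectory:** We show by induction that, before each iteration $t\le m$, slot $i$ of $f_{t-1}$ has the form $\sqrt{\lambda_i}(b,\zeta,0,0)$. Here $\zeta\ne g_L$ is the endpoint of a directed walk of length $t-1$ from $0$, and $b$ is $t-1$ plus the total height of that walk. The walk may depend on $i$.

Suppose that iteration $t$ assigns to this slot $N$ moves with sum $U$. Up to a constant, the objective in (2) is the $\lambda_i$-weighted sum of the slot costs

$$
\|(b+1,\zeta,0)+U\|^2-\|(b+1,\zeta,0)\|^2+3(N-1)^2.
$$

Heights are non-negative, so the possibilities are as follows.

- If $N\ne1$, the cost is at least $3-\|\zeta\|^2\ge3/2$.
- A single anchor costs $3$.
- A single edge $x\to y$ with $x\notin\{0,\zeta\}$ costs at least $\|y-x\|^2+2\zeta\cdot(y-x)\ge1.8-0.4=1.4$.
- The start edge costs $1$ if $\zeta=0$, and at least $0.8$ otherwise.
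- If $\zeta\ne0$, there is an exit or entry edge leaving $\zeta$, and it costs at most $1/2$.

Each slot cost is therefore minimised only by single edges leaving $\zeta$. Minimising all slots separately uses exactly $s$ candidates, so every solution of (2) has this form.

At $p_j$ or $q_j$, the exit costs $1/2$. Since $b\le2(t-1)$, the cycle edge costs

$$
2(b+1)\eta_j+\eta_j^2\le4t\eta_j.
$$

The exit can thus be taken only at a time $t_j\ge2^{j+2}$. In particular $g_L$ is not reached by time $m$, which completes the induction.

**Overall bound:** Fix a slot. Steps of height zero occur only at time $1$ and at the times $t_j$ and $t_j+1$. The reciprocals of these times sum to at most $3/2$.

Any other step, at time $t$, uses a cycle edge of some level $j$ with $t\ge2^j$. Its height is then at least $1/(32t)$. Writing $H_m=\sum_{t\le m}1/t$, the total height is at least $(H_m-3/2)_+/32$. The final state has squared norm at least $1$. Summing over slots,

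$$
\|f_m\|^2\ge S\Big(m^2+\frac m{16}\big(H_m-\tfrac32\big)_++1\Big)\ge S\Big(m^2+\frac{m(1+\log m)}{100}\Big).
$$

For the last inequality, use the term $1$ when $m\le3$, and $H_m\ge\log m+0.57$ when $m\ge4$. Division by $(ms)^2$ proves (i).

**The second problem:** Take $D=0$, and use only the two anchors and one move of height $\eta=(2m)^{-1/2}$. In (13), replace the first coordinate $1$ of the common term by $0$. The anchors now average to zero, so $\Phi_*=0$. The spectral bounds hold with $D'=3$.

Suppose the move of height $\eta$ has been used once in every slot at each previous iteration. At iteration $t\le m$ it costs $(2t-1)\eta^2<1$, while an anchor or a count $N\ne1$ costs at least $3$. It is therefore chosen again. Hence $\|f_m\|^2=Sm^2\eta^2=Sm/2$, which proves (ii). $\square$

### A.5 Proof of Proposition 2

Let $\mu$ put mass $(1-1/s)/2$ at each of $\pm1$ and mass $1/(2s)$ at each of $\pm2$. Define

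$$
e_j=\tfrac12\big(k(\cdot,j)+k(\cdot,-j)\big),\qquad o=\tfrac12\big(k(\cdot,1)-k(\cdot,-1)\big),\qquad h=(e_1-e_2)/s.
$$

Then $o$ is orthogonal to every $e_j$, and $v(\pm1)=h\pm o$ and $v(0)=h+e_0-e_1$. In particular $\Phi_*\le\|h\|$. Expanding the kernel in powers of $\ell^{-2}$ gives

$$
\|o\|^2=\ell^{-2}+O(\ell^{-4}),\qquad\|e_0-e_2\|^2=O(\ell^{-4}),
$$

$$
\Delta:=\langle e_1-e_2,e_0-e_1\rangle=\tfrac94\ell^{-4}+O(\ell^{-6}).
$$

Fix $\ell$ large enough that $\Delta>0$ and $\|e_0-e_2\|<\|o\|$.

Since $s$ is odd, a first selection that avoids $0$ has $\|f_1\|\ge\|o\|$. Selecting $0$ once and $\pm1$ equally often gives $f_1=e_0-e_2$, which is better. So $0$ is selected at least once, and

$$
\Big\|\frac{f_m}{ms}\Big\|^2\ge\|h\|^2+2\Big\langle h,\frac{f_m}{ms}-h\Big\rangle\ge\Phi_*^2+\frac{2\Delta}{ms^2}.\qquad\square
$$

### A.6 Proof of Theorem 4

The choice $\bar Q=s\sigma^2$ is justified by (4). Let $\mathcal F_i$ be generated by $x_1,\dots,x_i$. Functions in the unit ball of $\mathcal H$ are bounded by $V$, so

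$$
\sum_{j\ge1}\big\|\mathbb E[v(x_{i+j})\mid\mathcal F_i]\big\|\le\Gamma V(x_i).\tag{14}
$$

If $Y$ is a sum of $N$ consecutive terms $v(x_i)$, expanding the square and applying (14) gives

$$
\mathbb E\|Y\|^2\le N(\sigma^2+2\Gamma B_1).\tag{15}
$$

Now (8) follows from (6) with uniform weights, (15), and Minkowski's inequality.

**Bound on the mini-batch iterates:** Let $Y_t$ be the sum of $v(x_i)$ over mini-batch $t$. Applying Lemma 1 with uniform weights in each iteration and summing,

$$
\mathbb E\|f_m\|^2\le\frac{2s}b\sum_{t=1}^m\mathbb E\langle f_{t-1},Y_t\rangle+\frac{s^2}{b^2}\sum_{t=1}^m\mathbb E\|Y_t\|^2+m\bar Q.\tag{16}
$$

The increment $Z_t=f_t-f_{t-1}$ is $\mathcal F_{tb}$-measurable. Its norm is at most $s$ times the largest $\|v(x_i)\|$ in mini-batch $t$. Exchanging the order of summation and using (14),

$$
\sum_{t=1}^m\mathbb E\langle f_{t-1},Y_t\rangle=\sum_{t=1}^{m-1}\mathbb E\Big\langle Z_t,\sum_{i=tb+1}^{mb}\mathbb E[v(x_i)\mid\mathcal F_{tb}]\Big\rangle\le ms\,\Gamma B_b.
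$$

**Overall bound:** Substitute this estimate and (15) into (16), use $B_1\le B_b$, and divide by $(ms)^2$ to obtain (9). $\square$
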